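\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stm}[1]{\bigskip\noindent\textbf{#1}\ }

\begin{document}
\title{On the Networks of Altruism and Spite\\ that Guarantee Trade in Bilateral Oligopolies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines which sign restrictions on altruism and spite guarantee trade in a two-sided market with the Shapley-Shubik mechanism. Internal utilities are smooth, increasing and concave, each agent puts a weight below one on every other agent on his side, and a prescribed set of agents satisfies an Inada condition. Four conditions on this set and on the network of permitted concerns are necessary and sufficient for every such economy to have a trade equilibrium in pure strategies. When spite toward the opposite side is excluded, three of them are necessary and sufficient for every such economy to have a mixed equilibrium in which trade occurs with probability one. These results correct the existence theorem stated in Lombardi and Tonin (2018) and extend it to concerns for agents on one's own side of the market.\\

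\noindent\textit{JEL classification:} C72, D43, D51, D64.

\noindent\textit{Keywords:} Bilateral oligopoly, strategic market games, Nash equilibrium, networks of altruism and spite.
\end{abstract}

\section{Introduction}

People who meet in a small market often care about each other. A seller may be a friend of one buyer, a relative of a second seller and an enemy of a third. In this paper, we ask which networks of such concerns can be allowed if the market is to open whatever the agents' tastes and endowments may be.

We work with the bilateral oligopoly of Gabszewicz and Michel (1997). Each agent owns one of two commodities and offers part of it, and the price is the ratio of the total offers, as in Shapley and Shubik (1977). Offering nothing is always an equilibrium, and it can be the only one even when there are gains from trade (Cordella and Gabszewicz, 1998). For independent preferences, Bloch and Ferrer (2001) obtain a trade equilibrium by imposing Inada conditions on all agents. Under further restrictions on independent preferences, Dickson and Hartley (2008) give an exact criterion for trade in a given economy.

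Concerns for others that are separable from own consumption do not change competitive behavior (Dubey and Shubik, 1985; Dufwenberg et al, 2011). The work closest to ours, Lombardi and Tonin (2018), shows that they do matter in a bilateral oligopoly.\footnote{All references to statements in that paper are to the arXiv version. We have not compared its hypotheses with those of the journal version.} Their theorem states that a trade equilibrium exists if the only concerns are altruistic ones toward the opposite side and one agent satisfies an Inada condition. For altruism toward one's own side, and for spite, they give examples without trade.

Our first result is an existence theorem that allows both altruism and spite, toward either side. Call an agent \emph{eager} if his marginal utility for the commodity he buys is infinite at his endowment. Call another agent on his side his \emph{rival} if, roughly, that agent would rather have a first unit of the commodity himself than leave it to him. We assume that weights on others on the same side are below one, and that spite across the market is aimed only at agents with bounded marginal utility. We then require that every agent has a rival, that on one side these rivals can be chosen eager, and that an agent who is altruistic across the market has some other eager agent on his side. Under these conditions there is a mixed equilibrium with trade with probability one. It can be taken pure if nobody is spiteful and nobody is altruistic toward both sides.

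Our second result shows that no weaker sign restrictions will do. Keeping same-side weights below one, we specify who may be altruistic toward whom, who may be spiteful toward whom, and who must be eager. We characterize all specifications that guarantee a pure trade equilibrium. We do the same for mixed equilibria when spite across the market is excluded. For instance, suppose that all agents are eager and only same-side altruism is permitted. Then trade is guaranteed if and only if there is no agent toward whom all the others on his side may be altruistic.

The characterization also shows that the theorem of Lombardi and Tonin (2018) needs a stronger hypothesis. With their sign restrictions, trade is guaranteed exactly when two agents on \emph{each} side are required to be eager. The economic reasons are two. A lone eager agent needs someone to compete with. Moreover, an altruist who is the only supplier on his side may close the market to spare the other side the cost of competing for his offer.

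Section 2 sets out the model. Section 3 presents the existence theorem and Section 4 the characterization. Section 5 concludes, and the proofs of both theorems are in the appendix.

\section{Mathematical model}

The model is that of Lombardi and Tonin (2018). There are two commodities, $x$ and $y$, and a finite set of agents $I=I^1\cup I^2$. An agent $i\in I^1$ has the endowment $(w_i,0)$ and an agent $i\in I^2$ has the endowment $(0,w_i)$, where $w_i>0$. The \emph{peers} of an agent are the other agents of his type. Agent $i$ maximizes
\[
V_i(x,y)=\sum_{j\in I}\gamma_i^j\,u_j(x_j,y_j),\qquad \gamma_i^i=1,\quad -1\le\gamma_i^j\le 1,
\]
where $u_j$ is the internal utility of $j$. Agent $i$ is altruistic toward $j\ne i$ if $\gamma_i^j>0$ and spiteful toward $j$ if $\gamma_i^j<0$. He has independent preferences if $\gamma_i^j=0$ for all $j\neq i$. An exchange economy is denoted by $(u,\gamma,w)$.

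\stm{Assumption 1} Each of $I^1$ and $I^2$ has at least two members.

\stm{Assumption 2} Each $u_i:\mathbb{R}^2_+\to\mathbb{R}$ is continuous, concave and strictly increasing, and it is continuously differentiable on $\mathbb{R}^2_{++}$.

\stm{Assumption 3} If $j$ is a peer of $i$, then $\gamma_i^j<1$.

\bigskip
An agent $i\in I^1$ offers $a_i\in[0,w_i]$ and an agent $k\in I^2$ offers $b_k\in[0,w_k]$. Let $A$ and $B$ be the total offers of the two sides, and put $A_{-i}=A-a_i$ and $B_{-k}=B-b_k$. There is \emph{trade} if $A>0$ and $B>0$. In that case the price is $p=B/A$, the market shares are $s_i=a_i/A$ and $s_k=b_k/B$, and the bundles are
\begin{equation}\label{rule}
(x_i,y_i)=(w_i-a_i,\ s_iB),\qquad (x_k,y_k)=(s_kA,\ w_k-b_k).
\end{equation}
Without trade, everybody keeps his endowment. This defines the game $\Gamma(\gamma)$.

\stm{Definition 1} A \emph{mixed equilibrium} is a profile of independent random offers such that no agent can raise the expectation of $V_i$ by changing his offer. A \emph{trade equilibrium} is an equilibrium in pure strategies in which there is trade.

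\bigskip
Let $m_i$ be agent $i$'s marginal internal utility for the commodity he buys, and $c_i$ the one for the commodity he owns. Put $\phi_i(z)=u_i(w_i,z)$ for $i\in I^1$ and $\phi_i(z)=u_i(z,w_i)$ for $i\in I^2$. By Assumption 2, $\phi_i'$ is positive and non-increasing on $(0,\infty)$.

\stm{Definition 2} Agent $i$ is \emph{eager} if $\phi_i'(z)\to\infty$ as $z\downarrow0$. A peer $i$ of agent $r$ is a \emph{rival} of $r$ if there is $\delta\in(0,1)$ such that
\begin{equation}\label{rival}
\gamma_i^r\,\phi_r'(z)\le(1-\delta)\,\phi_i'(\delta z)\quad\text{for all sufficiently small }z>0.
\end{equation}

\bigskip
A peer $i$ is a rival of $r$ whenever $\gamma_i^r\le0$. Under Assumption 3 he is also a rival whenever $\phi_i=\phi_r$. If $\phi_i'(0)$ and $\phi_r'(0)$ are finite, he is a rival exactly when $\gamma_i^r\phi_r'(0)<\phi_i'(0)$.

\section{Altruistic and spiteful agents}

We begin with sufficient conditions for trade in a given economy.

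\stm{Theorem 1} Let $(u,\gamma,w)$ satisfy Assumptions 1--3 and the following conditions.
\begin{itemize}
\item[(H1)] If some agent is spiteful toward an agent $k$ on the opposite side, then $m_k$ is bounded on the strictly positive bundles that (\ref{rule}) can assign to $k$.
\item[(H2)] Every agent has a rival, and on at least one side every agent has an eager rival.
\item[(H3)] Every agent who is altruistic toward someone on the opposite side has an eager peer.
\end{itemize}
Then $\Gamma(\gamma)$ has a mixed equilibrium in which, with probability one, there is trade and every eager agent makes a positive offer. If, in addition,
\begin{itemize}
\item[(H4)] nobody is spiteful, and nobody is altruistic both toward a peer and toward an agent on the opposite side,
\end{itemize}
then this equilibrium can be taken to be pure.

\bigskip
Like the proofs of Dubey and Shubik (1978), Bloch and Ferrer (2001) and Lombardi and Tonin (2018), ours takes a limit of perturbed games. From the last of these papers we also take the idea of bounding offers by first-order conditions. We treat each side as a contest for the other side's total offer, a viewpoint found in Dickson and Hartley (2008) and Dickson (2013).

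The new step is Lemma 2. It averages the first-order conditions of one side, using as weights the shares that maximize that side's total expected utility from what it buys. This shows that, on each side, the concern for at most one agent can discourage offers without bound. A rival of that agent then keeps the price in check. The argument needs no concavity of payoffs in own offers, and it applies to random offers.

\stm{Corollary} Let Assumptions 1--3 hold and let nobody be spiteful. Suppose that all agents are eager and that agents of the same type have the same internal utility and endowment. Then, for every network of altruism, there is a mixed equilibrium with trade with probability one. If nobody is altruistic toward both sides, there is a trade equilibrium.

\bigskip
Indeed, in this case every peer is an eager rival.

Theorem 1 also sheds light on the three examples of Lombardi and Tonin (2018). In their first example agent 2 has no rival, and their second violates (H1). Their third, in the variant they give with utilities defined on the boundary, satisfies (H1)--(H3). Trade is therefore possible there once agents can randomize.

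The next two examples satisfy all the hypotheses of the theorem stated in Lombardi and Tonin (2018), but neither has a trade equilibrium. The first violates (H2) and the second violates (H3).

\stm{Example 1.} Let $I^1=\{1,2\}$ and $I^2=\{3,4\}$. All agents have independent preferences and unit endowments, and
\[
u_1=x+\sqrt y,\qquad u_2=u_3=u_4=x+y.
\]
At a trade equilibrium all four offers would be positive, since a sole supplier gains by halving his offer. As agent 2 does not want to lower his offer, $(1-s_2)p\ge1$, so $p>1$. The same argument for agent 3 gives $1/p>1$, a contradiction.\footnote{In Lemma 3 of Lombardi and Tonin (2018), the ratio $(A-a_i+\epsilon)/(A+\epsilon)$ tends to one as $a_i\to0$, but not uniformly in $\epsilon$.}

\stm{Example 2.} There are $n\ge2$ agents of type 2, each with unit endowment and internal utility $\frac32(nx)^{3/4}+y$. Let $\eta=1/(32n)$. Agent $1\in I^1$ has unit endowment, internal utility $x+\eta\sqrt y$, and $\gamma_1^k=1$ for one agent $k\in I^2$. He has one or more peers, with total endowment $1/2$ and internal utility $x+\eta y$. There are no other concerns. We show that trade has probability zero in every mixed equilibrium.

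Suppose not. By Lemma 4 in the appendix, all agents of type 2 make the same non-random offer $b>0$. When $A>0$, the gain of agent 1 relative to no trade is
\[
-a_1+\tfrac32A^{3/4}-b+\eta\sqrt{y_1}.
\]
Since $A\le 3/2<(9/8)^4$, this is strictly increasing in $a_1$. Hence agent 1 offers only $0$ or $1$, and $0$ can be optimal only if $\Pr(A_{-1}=0)>0$.

If he offered $0$ with positive probability, every agent of type 1 would therefore do so. A peer of agent 1 could then replace his zero offer by a very small one and obtain all of $B$ with positive probability, which is profitable. So $a_1=1$ with probability one.

It follows that $\eta p\le\eta n<1$, so the peers of agent 1 offer nothing and $A=1$. The first-order condition of type 2 gives $b=\min\{1,\frac98(1-\frac1n)\}\ge\frac9{16}$. The gain of agent 1 is then at most $-\frac1{16}+\eta\sqrt n<0$. He prefers to offer nothing, a contradiction.

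\bigskip
In Example 2 the altruist always wants to give more at the margin. However, his offer induces the agent he cares about to spend $b$ in competing for it. As the only supplier, he can cancel this expense by closing the market. Condition (H3) ensures that he is never the only supplier.

\section{Networks of concerns}

We now fix sets $I^1$ and $I^2$ satisfying Assumption 1 and ask which sign restrictions guarantee trade.

\stm{Definition 3} A \emph{pattern} is a triple $(P,Q,N)$, where $P$ and $Q$ are sets of ordered pairs of distinct agents and $N\subseteq I$. An economy is \emph{admissible} for the pattern if it satisfies Assumptions 2--3, every agent in $N$ is eager, and, for $i\ne j$,
\[
\gamma_i^j>0\ \text{ only if }(i,j)\in P,\qquad \gamma_i^j<0\ \text{ only if }(i,j)\in Q.
\]

\bigskip
Thus $P$ lists the permitted altruistic concerns and $Q$ the permitted spiteful ones. The two sets may overlap, and a permitted concern need not be present. Consider the following conditions.
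\begin{itemize}
\item[(a)] Every agent $r$ has a peer $i$ with $(i,r)\notin P$.
\item[(b)] On at least one side, every agent $r$ has a peer $i\in N$ with $(i,r)\notin P$.
\item[(c)] If $(i,k)\in P$ and $i$ and $k$ are on opposite sides, then $i$ has a peer in $N$.
\item[(d)] $Q$ is empty, and there is no agent $i$ with $(i,j)\in P$ for a peer $j$ and $(i,k)\in P$ for an agent $k$ on the opposite side.
\end{itemize}

\stm{Theorem 2} Let Assumption 1 hold and let $(P,Q,N)$ be a pattern.
\begin{enumerate}
\item[(i)] Every admissible economy has a trade equilibrium if and only if (a)--(d) hold.
\item[(ii)] Suppose that $Q$ contains only pairs of peers. Then every admissible economy has a mixed equilibrium with trade with probability one if and only if (a)--(c) hold.
\end{enumerate}
Moreover, for any $Q$, if one of (a)--(c) fails, then in some admissible economy trade has probability zero in every mixed equilibrium.

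\bigskip
The sign restrictions of Lombardi and Tonin (2018) correspond to $Q=\emptyset$ with $P$ the set of all pairs on opposite sides. For them, (a)--(d) hold exactly when $N$ contains two agents of each type. For independent preferences, they hold exactly when $N$ contains two agents of the same type. All our counterexamples have additively separable internal utilities. Hence Theorem 2 is unchanged if the Inada condition is imposed at every positive level of own consumption, as it is in their paper.

The intuition for (a) is as follows. If all the peers of an agent care about him, and he values the commodity much more than they do, they leave almost the whole market to him. Facing almost no competition, he offers very little. The other side responds by offering still less, and trade unravels. Condition (d) has a different role. Spite, or altruism toward both sides, can make best responses jump, and then pure equilibria with trade may fail to exist.

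\section{Concluding remarks}

We have characterized the sign restrictions that guarantee a trade equilibrium when same-side weights are below one and a given set of agents is eager. Altruism toward one's own side is compatible with trade under conditions (a)--(d). If (a)--(c) hold, same-side spite and altruism toward both sides may force agents to randomize, but they do not prevent trade.

Two questions remain open. First, Theorem 2(ii) excludes spite across the market. Theorem 1 allows it when its targets have bounded marginal utility, but we do not have a characterization for mixed equilibria in general. Second, our necessity results concern classes of economies. An exact criterion for a single economy with concerns for others, in the spirit of Dickson and Hartley (2008), would have to involve the sizes of the weights and of the marginal utilities.

\appendix
\section{Appendix}

\subsection*{Proof of Theorem 1}

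The proof uses a preliminary proposition and three lemmas. Assumptions 1--3 and (H1)--(H3) are in force. Statements made for type 1 also hold for type 2, with $A$ and $B$ exchanged and $p$ replaced by $1/p$.

Put $Y=\sum_{i\in I}w_i$ and $\tau=\frac12\min_i w_i$. For $\epsilon\in(0,\tau)$, the perturbed game $\Gamma^\epsilon(\gamma)$ restricts agent $i$'s offer to $[\epsilon,w_i-\epsilon]$. In this game all bundles lie in a compact subset of $\mathbb{R}^2_{++}$. Hence payoffs are continuously differentiable, the expectations below are finite, and we may differentiate under the expectation sign. The letter $K$ denotes positive constants that may change from line to line. They depend on the economy, but not on $\epsilon$ or on the offers.

\stm{Proposition} At every profile of a perturbed game and for every $j\in I^1$,
\begin{align}
&y_jm_j\le K,\qquad\text{and}\qquad c_j\le K\ \text{ if }a_j\le\tau,\label{p1}\\
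&m_j\,(z-y_j)\ge\phi_j(z)-\phi_j(y_j)-Ka_j\quad\text{for all }z\in[0,2Y],\label{p2}\\
&p\,\phi_j'(2y_j)-K\le p\,m_j\le p\,\phi_j'(y_j/2)+K.\label{p3}
\end{align}

\begin{proof}
The function $u_j$ is bounded on $[0,2Y]^2$. Concavity gives $y_jm_j\le u_j(x_j,y_j)-u_j(x_j,0)$ and $x_jc_j\le u_j(x_j,y_j)-u_j(0,y_j)$. Since $x_j\ge\tau$ when $a_j\le\tau$, (\ref{p1}) follows.

Concavity also gives
\[
u_j(x_j,z)\ge\Big(1-\frac{a_j}{w_j}\Big)\phi_j(z)+\frac{a_j}{w_j}u_j(0,z)\ge\phi_j(z)-Ka_j
\]
and $m_j(z-y_j)\ge u_j(x_j,z)-u_j(x_j,y_j)$. As $u_j(x_j,y_j)\le\phi_j(y_j)$, we obtain (\ref{p2}).

Taking $z=2y_j$ and $z=y_j/2$ in (\ref{p2}) yields
\[
y_j\phi_j'(2y_j)-Ka_j\le y_jm_j\le y_j\phi_j'(y_j/2)+2Ka_j.
\]
Division by $a_j$ gives (\ref{p3}), because $y_j=pa_j$.
\end{proof}

The first lemma provides equilibria of the perturbed games. We use the following standard result (Glicksberg, 1952). A game with finitely many players, compact intervals as strategy sets and continuous payoffs has a mixed equilibrium. It has a pure one if each payoff is quasi-concave in the player's own strategy.

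\stm{Lemma 1} The game $\Gamma^\epsilon(\gamma)$ has a mixed equilibrium. Under (H4) it has a pure equilibrium.

\bigskip
\begin{proof}
Only quasi-concavity under (H4) needs to be checked. Fix $i\in I^1$ and the offers of the others.

Suppose that $i$ puts no weight on his peers. Then $x_i$ and the bundles of type 2 are affine in $a_i$, and $y_i$ is concave in $a_i$. So his payoff is concave in $a_i$, as in Lemma 1 of Lombardi and Tonin (2018).

Otherwise $i$ puts no weight on type 2. The price $p=B/(a_i+A_{-i})$ is continuous and strictly decreasing in $a_i$, and
\[
x_i=w_i+A_{-i}-B/p,\qquad y_i=B-pA_{-i},\qquad y_j=pa_j\quad\text{for each peer }j.
\]
These are concave functions of $p$, and each $x_j$ is constant. Hence his payoff is concave in $p$, and so quasi-concave in $a_i$.
\end{proof}

The next lemma is the main estimate. Let $\Omega$ be the event that $a_j\le\tau$ for all $j\in I^1$, and write $\langle X\rangle=\E[X\one_\Omega]$.

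\stm{Lemma 2} At every mixed equilibrium of $\Gamma^\epsilon(\gamma)$,
\begin{equation}\label{all}
\E\big[p\,\phi_i'(2y_i)\one_{\{a_i\le\tau\}}\big]\le K+K\,\E[1/A]\quad\text{for every }i\in I^1.
\end{equation}
Moreover, there is an agent $r\in I^1$, which may depend on the equilibrium, such that
\begin{equation}\label{key}
\big\langle p\,\phi_i'(2y_i)\big\rangle\le K\quad\text{for every rival $i$ of $r$}.
\end{equation}

\begin{proof}
\emph{Step 1: first-order conditions.} By (\ref{rule}), the derivative of agent $i$'s payoff with respect to $a_i$ is
\[
D_i=-c_i+p\,m_i-\sum_{j\in I^1}\gamma_i^j\,s_j\,p\,m_j+\sum_{k\in I^2}\gamma_i^k\,s_k\,m_k,
\]
where the first sum includes $j=i$. Almost every realized offer is a best response, and an offer $a_i\le\tau$ can be raised. Hence $\E[D_i\one_{\{a_i\le\tau\}}]\le0$.

By (H1), the last sum in $D_i$ is at least $-K$. By (\ref{p1}), $s_jpm_j=y_jm_j/A\le K/A$. Thus, when $a_i\le\tau$,
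\begin{equation}\label{D}
D_i\ \ge\ p\,m_i-\sum_{j\in I^1}\gamma_i^js_jp\,m_j-K\ \ge\ p\,m_i-\frac KA-K.
\end{equation}
Together with (\ref{p3}), this proves (\ref{all}).

Put $M_i=\langle p\,m_i\rangle$ and $\sigma_j=\langle s_jp\,m_j\rangle\ge0$. If $a_i\le\tau$ but $\Omega$ does not occur, then $A>\tau$, so $D_i\ge-K$. Using the first inequality of (\ref{D}) on $\Omega$, we get
\begin{equation}\label{foc}
M_i\le K+\sum_{j\in I^1}\gamma_i^j\sigma_j\quad\text{for every }i\in I^1.
\end{equation}

\emph{Step 2: all but one of the $\sigma_j$ are bounded.} For a non-random vector $v$ in the unit simplex of $\mathbb{R}^{I^1}$, let
\[
\Phi(v)=\sum_{j\in I^1}\E[\phi_j(v_jB)].
\]
Let $\lambda$ maximize this continuous function. Apply (\ref{p2}) with $z=\lambda_jB$, divide by $A$ and sum over $j\in I^1$:
\[
\sum_j(\lambda_j-s_j)\,p\,m_j\ \ge\ \frac1A\sum_j\big[\phi_j(\lambda_jB)-\phi_j(s_jB)\big]-K.
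\]
The offers of type 1 determine $A$, $\Omega$ and $s=(s_j)_{j\in I^1}$, and they are independent of $B$. Conditional on these offers, the sum on the right has expectation $\Phi(\lambda)-\Phi(s)\ge0$. It follows that
\[
\sum_j\sigma_j\le K+\sum_i\lambda_iM_i.
\]
Substituting (\ref{foc}) and using $\gamma_j^j=1$, we obtain
\[
\sum_j\sigma_j\sum_{i\ne j}\lambda_i(1-\gamma_i^j)\le K.
\]
By Assumption 3, this gives $\sum_j(1-\lambda_j)\sigma_j\le K$. Let $r$ be an agent with the largest $\lambda_r$. Then $\lambda_j\le\frac12$ for $j\ne r$, so $\sigma_j\le K$ for all $j\ne r$. Now (\ref{foc}) becomes
\begin{equation}\label{red}
M_i\le K+\gamma_i^r\sigma_r\quad\text{for every }i\in I^1.
\end{equation}
For $i=r$ this says that
\begin{equation}\label{root}
\langle(1-s_r)\,p\,m_r\rangle\le K.
\end{equation}

\emph{Step 3: rivals of $r$.} Let $i$ be a rival of $r$. By (\ref{p3}), it suffices to show that $M_i\le K$. If $\gamma_i^r\le0$, this follows from (\ref{red}), so let $\gamma_i^r>0$.

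If (\ref{rival}) holds on $(0,z_0]$ with $z_0\le Y$, then it holds on all of $(0,Y]$ once $\delta$ is replaced by $\delta z_0/Y$, because $\phi_i'$ and $\phi_r'$ are non-increasing. We use this smaller $\delta$.

When $1-s_r<\delta/8$, we have $s_i<\delta/8$ and $s_r>1/2$, so $2y_i\le\delta y_r/2$. By (\ref{p3}) and (\ref{rival}),
\[
\gamma_i^rs_rp\,m_r\le\gamma_i^rp\,\phi_r'(y_r/2)+K\le(1-\delta)\,p\,\phi_i'(2y_i)+K\le(1-\delta)\,p\,m_i+K.
\]
When $1-s_r\ge\delta/8$, we have $\gamma_i^rs_rp\,m_r\le(8/\delta)(1-s_r)p\,m_r$. These two bounds and (\ref{root}) give $\gamma_i^r\sigma_r\le(1-\delta)M_i+K$. By (\ref{red}), $\delta M_i\le K$.
\end{proof}

Now fix a sequence $\epsilon_l\to0$ and an equilibrium of each $\Gamma^{\epsilon_l}(\gamma)$, chosen pure if (H4) holds. The third lemma shows that trade does not vanish along this sequence.

\stm{Lemma 3} There is a constant $C$ such that $\E[p]$, $\E[1/p]$, $\E[1/A]$ and $\E[1/B]$ are at most $C$ for all $l$.

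\bigskip
\begin{proof}
The agent $r$ of Lemma 2 has a rival $i$, and $\phi_i'(2y_i)\ge\phi_i'(2Y)>0$. So (\ref{key}) bounds $\langle p\rangle$. Outside $\Omega$ we have $p\le Y/\tau$. The same reasoning applies to type 2. By independence, there is thus a constant $K_0$ with
\begin{equation}\label{price}
\E[p]=\E[B]\,\E[1/A]\le K_0,\qquad \E[1/p]=\E[A]\,\E[1/B]\le K_0.
\end{equation}
By Jensen's inequality, $\E[B]\le K_0\E[A]$ and $\E[A]\le K_0\E[B]$. In view of (\ref{price}), it remains only to exclude that $\E[A]$ and $\E[B]$ both tend to zero along a subsequence.

Suppose that they do. By (H2) and symmetry, we may assume that every agent of type 1 has an eager rival. Pass to a further subsequence on which $r$ is constant, and let $i$ be an eager rival of $r$. Fix $\rho>0$. By Markov's inequality, $\Pr(\Omega)\to1$, $\Pr(B\le\rho)\to1$ and $\Pr(p\ge1/(2K_0))\ge\frac12$. Since $y_i\le B$, (\ref{key}) implies
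\[
\frac{\phi_i'(2\rho)}{4K_0}\le K.
\]
Here $K$ does not depend on $\rho$, so this contradicts the eagerness of $i$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Pass to a subsequence along which every agent's strategy converges weakly. The product measures then converge to the product of the limits, and limits of pure strategies are pure. We show that the limit profile has the required properties.

\emph{Trade.} By Lemma 3, $\Pr(A<\rho)\le C\rho$ along the sequence. The event is open, so the bound also holds in the limit. Thus $A>0$ almost surely in the limit, and likewise $B>0$.

\emph{Eager agents.} Let $i\in I^1$ be eager, $L>1$ and $0<\rho\le\tau$. By (\ref{all}) and Lemma 3, $\E[p\,\phi_i'(2pa_i)\one_{\{a_i\le\tau\}}]$ is bounded along the sequence by a constant $C'$. The probability that $p\notin[1/L,L]$ is at most $2C/L$. Hence
\[
\Pr(a_i<\rho)\le\frac{2C}{L}+\frac{C'L}{\phi_i'(2L\rho)}.
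\]
This bound also passes to the limit. Letting $\rho\to0$ and then $L\to\infty$ shows that $a_i>0$ almost surely. The same holds for eager agents of type 2.

\emph{Equilibrium.} Fix $i\in I^1$. Let $\pi^*$ be his expected payoff at the limit profile, and let $\pi(a')$ be his expected payoff from the offer $a'$ against the limit strategies of the others. Payoffs are bounded, and they are continuous at every profile with trade. So his equilibrium payoffs in the perturbed games converge to $\pi^*$. Any $a'\in(0,w_i)$ is feasible for large $l$, and its expected payoff converges to $\pi(a')$. Thus $\pi(a')\le\pi^*$. Dominated convergence extends this to $a'=w_i$.

It remains to consider $a'=0$. When $A_{-i}>0$, agent $i$'s payoff is continuous at $a'=0$. If he is altruistic toward an agent of type 2, then he has an eager peer by (H3), so $A_{-i}>0$ almost surely. Otherwise $\gamma_i^k\le0$ for all $k\in I^2$. In that case, when $A_{-i}=0$ and $a'\downarrow0$, his bundle tends to $(w_i,B)$, his peers keep their endowments, and the bundle of each $k\in I^2$ tends to $(0,w_k-b_k)$. He likes this allocation at least as much as no trade. In both cases
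\[
\pi(0)\le\lim_{a'\downarrow0}\pi(a')\le\pi^*.
\]
The argument for type 2 is symmetric.
\end{proof}

\subsection*{Proof of Theorem 2}

We need three more lemmas. In the economies constructed below, every weight on another agent that is not mentioned is zero.

\stm{Lemma 4} Let Assumptions 1--2 hold. Suppose that the agents of type 2 are eager and have independent preferences, a common endowment and a common internal utility $\psi(x)+\kappa y$. In any mixed equilibrium with $\Pr(A>0)>0$, they all make the same non-random positive offer.

\bigskip
\begin{proof}
Their offers matter only when $A>0$, so we condition on this event. The gain of $k\in I^2$ from an offer $b>0$ is
\[
\E\big[\psi\big(Ab/(b+B_{-k})\big)\big]-\psi(0)-\kappa b.
\]
By eagerness it is positive for small $b$, so all offers of type 2 are almost surely positive. Then $B_{-k}>0$ almost surely, the gain is strictly concave in $b$, and each offer is non-random.

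The marginal benefit of agent $k$'s offer is $(1-s_k)\E[A\psi'(s_kA)]/B$, which is strictly decreasing in $s_k$. If $b_k<b_j$, optimality requires it to be at most $\kappa$ for $k$ and at least $\kappa$ for $j$. This is impossible.
\end{proof}

The next lemma describes a side on which some agents defer to a single agent. Let $\nu=|I|$ and give every agent the endowment $1/\nu$, so that $A,B\le1$. Let $r\in I^1$, $W\subseteq I^1\setminus\{r\}$ and $\eta>0$. We say that side 1 is \emph{arranged around} $(r,W)$ if
\[
u_r=x+\sqrt y,\qquad u_i=x+\eta y^{3/4}\ \text{ and }\ \gamma_i^r=\tfrac12\quad\text{for }i\in W,
\]
and $u_j=x+\eta y$ for the remaining agents of type 1. The definition for side 2 is symmetric. Let $\bar A$ and $\bar B$ be the essential suprema of $A$ and $B$.

\stm{Lemma 5} Let side 1 be arranged around $(r,W)$, with $\eta$ sufficiently small in terms of $\nu$. At any mixed equilibrium with $\bar B>0$ we have $\bar A\le\nu^2\eta\bar B$. If $W=I^1\setminus\{r\}$, then $\bar A\le\nu^2\eta\bar B^{3/2}$.

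\bigskip
\begin{proof}
We condition throughout on $B>0$. Put $F=\E[B^{1/2}]$, $G=\E[B^{3/4}]$ and $Z=A_{-r}$. Then $G\le\bar B^{1/4}F\le F$.

The gain of $r$ from an offer $a>0$ is $F\,\E\sqrt{a/(a+Z)}-a$, which is positive for small $a$. If $Z=0$ almost surely, he has no best response. Hence $\Pr(Z>0)>0$, the gain is strictly concave, and $r$ makes a non-random offer $a>0$. Since he does not want to lower it,
\begin{equation}\label{rootoffer}
a\le\tfrac12F\,\E\big[\sqrt{s_r}\,(1-s_r)\big]\le\bar B^{1/2}\,\E[1-s_r].
\end{equation}

Comparison with the zero offer shows that no peer of $r$ offers more than $\eta F$. So $Z\le\nu\eta F$ almost surely. For small $\eta$ the offer $\sqrt\eta F$ is feasible for $r$, and it gives him a share of at least $1-\nu\sqrt\eta$. As $a$ is optimal, $\E\sqrt{s_r}\ge1-(\nu+1)\sqrt\eta$. For small $\eta$ this implies $\Pr(Z\le a)\ge\frac12$.

Let $a_i>0$ be a best response of $i\in W$, and put $q=a_i/(a+a_i)$. With this offer $s_i\le q$ always. Let $Z'$ be the total offer of the agents of type 1 other than $r$ and $i$. By withdrawing his offer, $i$ would raise $\sqrt{s_r}$ by
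\[
\sqrt{\frac{a}{a+Z'}}\ \big(1-\sqrt{1-s_i}\big).
\]
With probability at least $\frac12$ we have $Z'\le a$. In that case $s_i\ge q/2$, and the increase is at least $q/(4\sqrt2)\ge q/6$. So withdrawing would gain him at least $Fq/24$ through his concern for $r$, and cost him at most $\eta Gq^{3/4}$. Therefore, for small $\eta$,
\[
q\le(24\eta G/F)^4\le(24\eta)^4\bar B\le\eta\bar B\le\tfrac12.
\]
Thus $a_i\le a$ and $s_i\le\eta\bar B$ almost surely, for every $i\in W$.

Suppose that all agents of type 1 outside $W\cup\{r\}$, if there are any, offer zero almost surely. Then (\ref{rootoffer}) gives $a\le\nu\eta\bar B^{3/2}$, so $\bar A\le\nu a\le\nu^2\eta\bar B^{3/2}$.

Otherwise one of these agents has a positive best response. Every such best response $a_j$ satisfies $a_j\le\eta\bar B\,a_j/(a+a_j)$, that is, $a+a_j\le\eta\bar B$. Then all offers of type 1 are almost surely at most $\eta\bar B$, so $\bar A\le\nu\eta\bar B$.
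\end{proof}

The last lemma deals with the three ways in which (d) can fail.

\stm{Lemma 6} Let Assumption 1 hold, with $1,2\in I^1$ and $k\in I^2$. For each of the profiles of concerns
\[
\text{(S)}\ \ \gamma_1^2=-1,\qquad\text{(O)}\ \ \gamma_1^k=-1,\qquad\text{(T)}\ \ \gamma_1^2=\tfrac12,\ \gamma_1^k=1,
\]
there is an economy satisfying Assumptions 2--3 in which all agents are eager and there is no trade equilibrium.

\bigskip
\begin{proof}
Let $n=|I^2|$ and let $\eta>0$ be small. Agents of type 2 have endowment $1/n$ and internal utility $h(nx)+\eta\sqrt x+\eta^2y$. Agents $i=1,2$ have endowment $\bar w$ and internal utility $(\kappa_i+\eta)x+f_i(y)+\eta\sqrt y$. Any other agent of type 1 has endowment $\eta$ and internal utility $x+\sqrt y$. The data are as follows.
\[
\begin{array}{c|cccccc}
 &\bar w&\kappa_1&\kappa_2&f_1(y)&f_2(y)&h(z)\\ \hline
\text{(S)}&1&1&1&0&\min\{y,1/2\}&0\\
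\text{(O)}&3&0&1/3&y&y&\min\{z,1\}/3\\
\text{(T)}&1&0&1/2&0&2y&9\sqrt z/8
\end{array}
\]
Each function with a kink is replaced by a concave, non-decreasing, continuously differentiable function that agrees with it except within distance $\eta$ of the kink. Then Assumption 2 holds and all agents are eager.

Suppose that trade equilibria exist along a sequence $\eta\to0$. By Lemma 4, the agents of type 2 make equal offers, so each receives $A/n$. If $B<1$ they can raise their offers, and their first-order condition gives $\frac{A}{2B}\cdot\frac{\eta}{2\sqrt A}\le\eta^2$. Hence
\begin{equation}\label{alt}
B=1\qquad\text{or}\qquad\sqrt A\le4\eta B.
\end{equation}

\emph{Step 1: $A$ is bounded away from zero.} Suppose that $A\to0$ along a subsequence. In case (T), by offering $1$, agent 1 gains at least $\frac98-o(1)$ through agent $k$ and loses at most $1+o(1)$ through agent 2 and himself. This is a contradiction.

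In the other two cases we claim that $B\le C\sqrt A$ for a constant $C$ independent of $\eta$.
\begin{itemize}
\item In case (O), one of agents 1 and 2 has a share of at most $\frac12$. His marginal benefit from raising his offer is at least $B/(2A)$. His marginal cost, including any effect through $k$, is at most $\frac13+\eta+\eta/(2\sqrt A)$. The claim follows.
\item In case (S), if $s_2\le\frac13$, the first-order condition of agent 2 gives $\frac23B/A\le2$. If $s_2>\frac13$, agent 1 can add $5A$ to his offer. This lowers $f_2(y_2)$ from at least $B/3$ to at most $B/6$ and costs him at most $10A$. Hence $B\le60A$.
\end{itemize}
The claim implies $B\to0$. Then (\ref{alt}) gives $\sqrt A\le4C\eta\sqrt A$, which is false for small $\eta$.

\emph{Step 2: the limit game.} By Step 1 and (\ref{alt}), $B=1$ for small $\eta$. Along a subsequence, the offers of agents 1 and 2 converge to a pair $(a_1,a_2)$ with $A=a_1+a_2>0$. Up to terms that they do not control, their payoffs converge to
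\[
\begin{array}{lll}
\text{(S)}&\pi_1=-\min\{s_2,\tfrac12\}-a_1,\qquad&\pi_2=\min\{s_2,\tfrac12\}-a_2,\\[3pt]
\text{(O)}&\pi_1=s_1-\tfrac13\min\{A,1\},&\pi_2=s_2-\tfrac13a_2,\\[3pt]
\text{(T)}&\pi_1=s_2+\tfrac98\sqrt A,&\pi_2=2s_2-\tfrac12a_2.
\end{array}
\]
By continuity, neither agent has a profitable deviation that leaves the total offer positive. In each case $a_1>0$, since otherwise agent 2 gains by halving his offer. In cases (S) and (O) also $a_2>0$, since otherwise agent 1 gains by offering almost nothing.

In case (S), if $s_2\ge\frac12$, agent 1 gains by offering zero. So $s_2<\frac12$. Comparison with the zero offer shows that both offers are at most $\frac12$, hence interior. The first-order conditions give $s_2/A=1=s_1/A$. Thus $s_2=\frac12$, a contradiction.

In case (O), agent 2 does not want to lower his offer, so $A\le3s_1<3$ and both offers are interior. If $A\ge1$, agent 1 gains by raising his offer. If $A<1$, the first-order conditions give $s_2/A=\frac13=s_1/A$. Thus $A=\frac32$, a contradiction.

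In case (T), $\partial\pi_1/\partial a_1$ has the sign of $\frac9{16}A^{3/2}-a_2$, which is strictly increasing in $a_1$. So $\pi_1$ has no interior maximum, and $a_1=1$. The unique best response of agent 2 is then $a_2=1$. Agent 1 obtains $\frac12+\frac98\sqrt2$, which is less than the payoff $\frac{17}8$ from offering zero. This is again a contradiction.

Hence in each case there is no trade equilibrium when $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Sufficiency.} Consider an admissible economy. A peer $i$ with $(i,r)\notin P$ has $\gamma_i^r\le0$, so he is a rival of $r$. Hence (a) and (b) imply (H2). Condition (c) implies (H3), and (d) implies (H4). Finally, (H1) is vacuous when $Q$ contains only pairs of peers, and in particular under (d). Theorem 1 now gives sufficiency in (i) and (ii).

\emph{Necessity of (a).} Suppose that (a) fails for an agent $r$, say of type 1. Arrange side 1 around $(r,I^1\setminus\{r\})$, and give the agents of type 2 the internal utility $\eta x^{3/4}+y$. All agents are eager, so the economy is admissible. Suppose that trade has positive probability in a mixed equilibrium. Comparison with the zero offer shows that no agent of type 2 offers more than $\eta\bar A^{3/4}$. By Lemma 5, for small $\eta$,
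\[
\bar B\le\nu\eta\,\bar A^{3/4}\le\nu\eta\,(\nu^2\eta)^{3/4}\,\bar B^{9/8}<\bar B,
\]
because $0<\bar B\le1$. This is a contradiction.

\emph{Necessity of (b).} If (b) fails, each side $t$ has an agent $r^t$ such that $(i,r^t)\in P$ for every $i$ in $W^t=(N\cap I^t)\setminus\{r^t\}$. Arrange each side $t$ around $(r^t,W^t)$. The economy is admissible. If trade had positive probability in a mixed equilibrium, Lemma 5 would give $\bar A\le\nu^2\eta\bar B$ and $\bar B\le\nu^2\eta\bar A$ with $\bar A,\bar B>0$. This is impossible for small $\eta$.

\emph{Necessity of (c).} If (c) fails, we may label the agents so that $(1,k)\in P$ with $1\in I^1$ and $k\in I^2$, and no peer of agent 1 is in $N$. The economy of Example 2 is then admissible, and trade has probability zero in all its mixed equilibria.

These three cases prove the last assertion of the theorem, and with it the necessity of (a)--(c) in both (i) and (ii).

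\emph{Necessity of (d).} If (d) fails, then, after relabelling agents and sides, the pattern permits one of the profiles (S), (O) and (T). Lemma 6 gives an admissible economy without a trade equilibrium.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BF} Bloch F, Ferrer H (2001). Trade fragmentation and coordination in strategic market games. \emph{Journal of Economic Theory} 101, 301--316.
\bibitem{CG} Cordella T, Gabszewicz J (1998). ``Nice'' trivial equilibria in strategic market games. \emph{Games and Economic Behavior} 22, 162--169.
\bibitem{Di} Dickson A (2013). On Cobb-Douglas preferences in bilateral oligopoly. Strathclyde Discussion Papers in Economics 13-06.
\bibitem{DH} Dickson A, Hartley R (2008). The strategic Marshallian cross. \emph{Games and Economic Behavior} 64, 514--532.
\bibitem{DS78} Dubey P, Shubik M (1978). The noncooperative equilibria of a closed trading economy with market supply and bidding strategies. \emph{Journal of Economic Theory} 17, 1--20.
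\bibitem{DS85} Dubey P, Shubik M (1985). Perfect competition in strategic market games with interlinked preferences. \emph{Economics Letters} 17, 3--4.
\bibitem{Duf} Dufwenberg M, Heidhues P, Kirchsteiger G, Riedel F, Sobel J (2011). Other-regarding preferences in general equilibrium. \emph{Review of Economic Studies} 78, 613--639.
\bibitem{GM} Gabszewicz J, Michel P (1997). Oligopoly equilibrium in exchange economies. In Eaton B, Harris R (Eds.), \emph{Trade, Technology and Economics: Essays in Honor of Richard G. Lipsey}, 217--240. Cheltenham: Elgar.
\bibitem{Gl} Glicksberg IL (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.
\bibitem{LT} Lombardi M, Tonin S (2018). On trade in bilateral oligopolies with altruistic and spiteful agents. arXiv:1803.03994. Journal version: \emph{Economic Theory Bulletin}, doi:10.1007/s40505-019-00177-1.
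\bibitem{SS} Shapley L, Shubik M (1977). Trade using one commodity as a means of payment. \emph{Journal of Political Economy} 85, 937--968.
\end{thebibliography}

\end{document}
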